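# Dimension-free stopping and restarting for stochastic search in quasiconvex basins and rugged funnels

Claude

*Autonomous unpublished manuscript*

**Abstract** A stochastic search is often required to stop once it has reached the best $\epsilon$-fraction of its domain with probability $1-\delta$. We prove guarantees of this kind for two classes of multimodal problems, with a number of function comparisons that is polylogarithmic in $1/\epsilon$ and independent of the dimension. The sampling measure may be any known log-concave distribution. Comparisons are exact, and other computation is not counted. In the first class, the target lies in a quasiconvex basin without plateaus, of measure at least $\beta$ and with a rim of relative width $\gamma$, and the objective is arbitrary elsewhere. Given $\beta$ and $\gamma$, it suffices to make $\lceil 2\beta^{-1}\ln(1/\delta)\rceil$ runs of $\gamma^{-1}\operatorname{polylog}(1/(\epsilon\gamma))$ comparisons each. Order $1/(\beta\gamma)$ evaluations are necessary when $\beta\le 1/8$ and $\epsilon\le\beta\gamma$. In the second class, the objective need only improve, down to some floor, under moves toward the $r$-neighborhood of a convex set of measure $\epsilon$ that cover at least an inverse-polynomial fraction, in $\ln(1/\epsilon)$ and $1/r$, of the way. The floor is then reached with polynomially many comparisons in these two quantities. Both upper bounds use the recent proof of the Kannan–Lovász–Simonovits conjecture.

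**Keywords** Stopping criteria · Multistart · Pure adaptive search · Stochastic localization

## 1 Introduction

The user of a multistart method must decide how long each run should last and how many runs to make. Zabinsky, Bulger and Khompatraporn [23] gave these decisions a precise goal: to reach the best $\epsilon$-quantile of a sampling measure with probability at least $1-\delta$. Their framework fits a version of hesitant adaptive search [5] to the records of a heuristic, and terminates when the fitted failure probability falls below $\delta$. They point out that the true failure probability may be quite different, because the heuristic need not follow the model.

The model descends from pure adaptive search [24], which reaches the $\epsilon$-quantile in $1+\ln(1/\epsilon)$ iterations on average, whatever the dimension $d$. Each iteration, however, calls for a sample from an unknown level set. Pure random search is also indifferent to the dimension and needs no such samples, but it takes about $1/\epsilon$ evaluations. It is natural to ask whether an algorithm that pays for every evaluation can have a stopping time that is both polylogarithmic in $1/\epsilon$ and free of $d$.

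Earlier theory does not answer this question. Boender and Rinnooy Kan [3] derived Bayesian stopping rules that treat a local search as a unit of cost, and Luby et al. [16] optimized the restarts of a given algorithm. Improving Hit-and-Run [25] has a polynomial bound in $d$ on quadratic programs. Protasov [20] and Lee et al. [14] minimize convex functions with about $d^2$ evaluations, which Kerger [10] and Zhang et al. [26] showed to be necessary for high absolute accuracy. Algorithms based on comparisons [9,21], and algorithms for star-convex [13] or approximately convex [1] functions, also have costs that grow with $d$. Random embeddings [6,22] avoid this growth when the objective has low effective dimension. Klartag and Regev [11] showed that random subspaces sample large subsets of a sphere faithfully, but their argument depends on rotational symmetry.

In this paper we answer the question affirmatively for every log-concave sampling measure, including the uniform measure on any convex body, and for two classes of objectives. Some restriction on the objective is unavoidable, as Sect. 7 shows.

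Theorem 1 concerns an objective whose target lies in a quasiconvex basin without plateaus. Given lower bounds $\beta$ on the measure of the basin and $\gamma$ on the width of its rim, it prescribes a run length and a number of restarts that do not involve $d$. In particular, $O(\ln^9(e/\epsilon)\ln(2/\delta))$ comparisons reach the $\epsilon$-quantile of any convex function, with no smoothness, Lipschitz or conditioning assumption. Theorem 2 concerns a single funnel, whose level sets need not be convex and which may have arbitrarily many local minima at small scales. Its cost depends polynomially on an additional tolerance $1/r$. Throughout, we count only exact comparisons of objective values. The exponents are large, and we make no claim of practical efficiency.

With far fewer than $d$ comparisons, an algorithm cannot learn even one gradient. Our algorithm instead maintains a known distribution. At each stage it draws two small random modifications of that distribution and uses comparisons to choose between them. A modification of size $t$ costs the logarithm of the target's probability an amount of order $t^2$, while a good choice gains an amount of order $t$. The modifications are steps of Eldan's stochastic localization [7], and choosing the better of two is familiar from evolution strategies. The constants are free of $d$ because of the Kannan–Lovász–Simonovits (KLS) inequality, proved in a recent preprint by Bizeul, Klartag and Lehec [2] using a criterion of Song and Zhang.

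Section 2 defines the two problem classes. Section 3 introduces the search process, and Sect. 4 analyzes it. Sections 5 and 6 apply it to basins and to funnels, and Sect. 7 gives lower bounds.

## 2 Optimization problem

Let $\mu$ be a known probability measure on $\mathbb R^d$ with a log-concave density, and let $S$ be the interior of its support. We wish to minimize a Borel function $f:S\to\mathbb R$. Write $p(y)=\mu(\{f\le y\})$. When $p$ is continuous, the *target region* of [23] is $\{x:p(f(x))\le\epsilon\}$, a sublevel set of measure $\epsilon$.

An algorithm learns about $f$ through *comparisons*, each of which reveals whether $f(x)\le f(x')$ for two chosen points of $S$. It may use exact real arithmetic, and it may sample from, and compute moments of, any explicitly given distribution.

**Definition 1** Let $\beta,\gamma\in(0,1]$. A *$(\beta,\gamma)$-basin* is a set $A=B\cap\{f\le y_0\}$, where $B\subseteq S$ is convex and $y_0\le\infty$, such that

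1. $f$ is quasiconvex on $B$ and has no plateau there, meaning that $\mu(B\cap\{f=y\})=0$ whenever $\mu(B\cap\{f<y\})>0$;
2. $\mu(A)\ge\beta$;
3. every point of $S$ of the form $x+\gamma(x'-x'')$, with $x,x',x''\in A$, lies in $B$.

We call $B\setminus A$ the rim. Nothing is assumed about $f$ outside $B$, and the algorithm is told only $\beta$ and $\gamma$. If $f$ is convex, then $S$ is a $(1,1)$-basin. For a particular family of multimodal functions, $\beta$ may of course decrease with $d$.

In the next definition, distance is Euclidean in coordinates in which $\mu$ has identity covariance.

**Definition 2** Let $r,\sigma\in(0,1]$. We call $f$ an *$(r,\sigma)$-funnel* with convex *core* $T\subseteq S$ and *floor* $y$ if the following holds. Whenever $x\in S$, $\operatorname{dist}(x',T)\le r$, $\sigma\le\lambda\le1$ and $x''=(1-\lambda)x+\lambda x'\in S$, either $f(x'')<f(x)$ or $f(x'')\le y$.

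For example, suppose that $|f-f_0|\le\Delta$ on $S$, where $f_0$ is convex and 1-Lipschitz on $\mathbb R^d$, and let $T=S\cap\{f_0\le y_0\}$. If $f(x'')\ge f(x)$, then
$$f_0(x'')\le(1-\lambda)(f_0(x'')+2\Delta)+\lambda(y_0+r).$$
Hence $f$ is an $(r,\sigma)$-funnel with floor $y_0+r+2\Delta/\sigma$, however many local minima the perturbation creates. The minimum of finitely many funnels with the same parameters, core and floor is again a funnel, so the level sets need not be even approximately convex.

## 3 Selective localization search

A distribution is *isotropic* if it has mean zero and identity covariance. Every log-concave density becomes isotropic after an affine change of coordinates. Given an isotropic log-concave $\nu$ and $t\in(0,1]$, an *observation* is a random vector
$$\Theta=tZ+G,$$
where $Z\sim\nu$ and $G$ is an independent standard Gaussian vector. The conditional law of $Z$ given $\Theta=\theta$ is
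$$\nu_\theta(\mathrm dx)\propto \exp(-|\theta-tx|^2/2)\,\nu(\mathrm dx).$$
It is log-concave and has the same support as $\nu$.

*Selective Localization Search* (SLS) is the following process.

```
SLS(ν, t, N)
  repeat for N stages
    pass to coordinates in which ν is isotropic
    explore: make comparisons, and record some points
    draw two independent observations Θ and Θ'
    select: choose one of them, Θ°, by further comparisons
    replace ν by its conditional law given Θ°
  output the best recorded point
```

Recording a point costs one comparison with the incumbent. The exploration and selection steps are specified in Sects. 5 and 6.

## 4 Behavior of SLS

We use the following known facts. There is a universal constant $\kappa\ge1$ such that every isotropic log-concave $\nu$, in every dimension, satisfies
$$\operatorname{Var}_\nu\varphi\le\kappa^2\int|\nabla\varphi|^2\,\mathrm d\nu, \tag{1}$$
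$$\operatorname{dist}(F,F')\le\kappa\ln\frac{e}{\nu(F)\nu(F')}, \tag{2}$$
$$\nu(\{x:\operatorname{dist}(x,F)<s\})\ge\nu(F)+\frac s\kappa\,\nu(F)(1-\nu(F)), \tag{3}$$
for locally Lipschitz $\varphi\in L^2(\nu)$, Borel sets $F,F'$ and $0<s\le1$. Inequality (1) is the KLS inequality [2, Theorem 1.1], and (2) and (3) are its standard concentration and isoperimetric forms [17]. Also, for each unit vector $u$, the variable $\langle u,Z\rangle$ has density at most 1 [15, Lemma 5.5].

In this section $T\subseteq S$ is convex, $q\ge1$, and
$$W=5\kappa q.$$
We write $Y$ for a sample from $\nu$ conditioned on $T$, and put $c=E[Y]$. The first proposition shows that $Y$ can be placed close to an unconditioned sample.

**Proposition 1** *If $\nu$ is isotropic and log-concave and $\nu(T)\ge e^{-q}$, then $Z$ and $Y$ can be coupled so that $E|Z-Y|^2\le W^2$. In particular, $|c|\le W$.*

*Proof* By Kantorovich duality, it suffices to show that $E\varphi(Z)-E\psi(Y)\le W^2$ for bounded continuous functions satisfying $\varphi(x)-\psi(x')\le|x-x'|^2$. Let $a(s)$ and $a'(s)$ be the $s$-quantiles of $\varphi(Z)$ and $\psi(Y)$. The sets $\{\varphi\ge a(s)\}$ and $\{\psi\le a'(s)\}$ have $\nu$-measure at least $1-s$ and $se^{-q}$, respectively. By (2),
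$$a(s)-a'(s)\le\kappa^2\Big(1+q+\ln\frac1s+\ln\frac1{1-s}\Big)^2.$$
By Minkowski's inequality, the integral over $s\in(0,1)$ is at most $\kappa^2(1+q+2\sqrt2)^2\le W^2$. □

The next proposition compares the cost of an observation with the benefit of selecting it.

**Proposition 2** *Under the hypotheses of Proposition 1, let $Q(\theta)=\nu_\theta(T)/\nu(T)$. Then*
$$E\ln Q(\Theta)\ge-t^2W^2/2. \tag{4}$$
*Fix a unit vector $u$, and let $\Theta^*$ be whichever of $\Theta,\Theta'$ has the smaller inner product with $u$. If a rule selects $\Theta^\circ\in\{\Theta,\Theta'\}$ with $P[\Theta^\circ\ne\Theta^*]=\zeta$, then*
$$E\ln Q(\Theta^\circ)\ge\frac t{\sqrt\pi}\Big(-\langle u,c\rangle-4W\sqrt\zeta\Big)-3t^2W^2. \tag{5}$$

*Proof* By Bayes' formula, $Q$ is the density of the law of $tY+G$ with respect to that of $tZ+G$. Thus
$$I:=-E\ln Q(\Theta)=E[Q(\Theta)-1-\ln Q(\Theta)]$$
is a relative entropy between two Gaussian mixtures. Joint convexity of relative entropy and Proposition 1 give $I\le t^2W^2/2$, which is (4).

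Put $\xi=2(\sqrt Q-1)$. Then $\ln Q\le\xi\le Q-1$ and $\xi^2=4(Q-1-\xi)$, so $E\xi(\Theta)^2\le4I$. The nonnegative function $Q-1-\ln Q$ has expectation at most $2I$ at any selected candidate. With the Cauchy–Schwarz inequality, these facts give
$$E\ln Q(\Theta^\circ)\ge E\xi(\Theta^\circ)-2I\ge E\xi(\Theta^*)-\sqrt{8I\zeta}-2I\ge EQ(\Theta^*)-1-2tW\sqrt\zeta-2t^2W^2 .$$

Now take $Z$ and $Y$ independent, and let $\Phi$ be the standard normal CDF. Then
$$EQ(\Theta^*)=2E\big[Q(\Theta)\,\mathbf 1\{\langle u,\Theta\rangle<\langle u,\Theta'\rangle\}\big]=2E\,\Phi\big(t\langle u,Z-Y\rangle/\sqrt2\big).$$
Since $|\Phi''|\le1/4$, we have $2\Phi(s)\ge1+\sqrt{2/\pi}\,s-s^2/4$. Moreover, $E\langle u,Z-Y\rangle^2\le1+(1+W)^2\le5W^2$. Hence
$$EQ(\Theta^*)-1\ge-t\langle u,c\rangle/\sqrt\pi-t^2W^2,$$
and (5) follows. □

Fix a level $y$, and call a stage *successful* if it records a point with $f\le y$. We assign a *merit* to each stage that begins with $\nu(T)\ge e^{-q}$. A successful stage has merit 1. For any other stage we name a unit vector $u$, which may depend on $f$, on $T$, and on everything that precedes the drawing of $\Theta$ and $\Theta'$. The merit is then $-\langle u,c\rangle-4W\sqrt\zeta$, where $\zeta$ is the conditional probability that $\Theta^\circ\ne\Theta^*$. The algorithm need not know $u$. Whatever vector is named, the merit is at least $-5W$.

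**Proposition 3** *Suppose that the initial distribution $\nu_0$, which may be random, satisfies $E[1-\ln\nu_0(T)]\le q/8$. Suppose that every stage beginning with $\nu(T)\ge e^{-q}$ has conditional expected merit at least $b\in(0,1]$, and that $t\le b/(10W^2)$. Then, with probability at least $3/4$, one of the first $N=\lceil4q/(bt)\rceil$ stages is successful.*

*Proof* Let $\nu_i$ be the distribution after $i$ stages. Put $V_i=0$ if one of these stages was successful, and $V_i=1-\ln\nu_i(T)$ otherwise. Let $i^*$ be the first $i$ with $V_i=0$ or $V_i>q+1$. A success decreases $V$ by at least 1. By (5), the conditional expected decrease in each stage up to $i^*$ is therefore at least
$$bt/\sqrt\pi-3t^2W^2\ge bt/4.$$
It follows that
$$EV_{i^*\wedge N}+\frac{bt}4E[i^*\wedge N]\le\frac q8 .$$
By Markov's inequality, each of the events $V_{i^*\wedge N}>q+1$ and $i^*>N$ has probability at most $1/8$. □

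## 5 Multistart search in basins

A basin may be extremely thin in unknown directions. The normal to a single level set then says little about where the target lies. We therefore combine many normals, none of which is ever computed in full.

Put $L=\ln(e/(\epsilon\gamma))$ and $q=\max\{q_0,8L\}$, where $q_0$ is a sufficiently large universal constant. The other parameters are
$$\eta=e^{-q},\qquad\tau=\eta^5,\qquad k=\lceil(128W)^2\rceil,\qquad n=\lceil3k\ln(2/\tau^2)\rceil,$$
$$J=\lceil3q/\ln(1+\gamma)\rceil,\qquad t=1/(200W^2),\qquad N=\lceil80q/t\rceil,$$
$$M=Nn\big(1+(k+2)\lceil\log_2(2/\tau^2)\rceil\big).$$
Since $W$, $k$ and $n$ are polynomial in $q$, the choice of $q_0$ makes their products with positive powers of $\eta$ as small as required below. Note also that $\gamma\ge\eta$.

Each run draws a starting point $x_{\rm START}\sim\mu$ and executes SLS$(\mu,t,N)$. Its stages use three operations.

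*Probing a point $w\in S$.* Let $\rho$ be the largest number in $(0,\tau]$ such that the open ball of radius $2\rho$ about $w$ lies in $S$. Draw $x$ uniformly within distance $\rho$ of $w$, and put
$$x_l=x_{\rm START}+s_l(x-x_{\rm START}),\qquad s_l=(1+\gamma)^{l-J},\qquad l=0,\dots,J.$$
The *base point* $x^*$ is the first $x_l$ with $f(x_l)>f(x_{\rm START})$, or $x_J=x$ if there is none. Record $x^*$.

*Testing a direction $v$ at a probe.* Rescale $v$ to length
$$\ell=\frac{s_0\rho\,2^{-M}}{6d(J+1)}.$$
Answer "negative" if $f(x^*+v)\le f(x^*)$, and "positive" otherwise. The point $x^*+v$ lies in $S$ by convexity. For $v=0$, answer "positive".

*Measuring a vector $v$ at a probe.* Once per probe, draw a standard Gaussian vector $G$, test it, and reverse its sign if the answer is negative. To measure $v$, bisect the interval $[-1/\tau,1/\tau]$ a total of $\lceil\log_2(2/\tau^2)\rceil$ times. At midpoint $s$, keep the upper half exactly when $v-sG$ tests positive. Return the final midpoint. Bisection is used in a similar way to estimate normals in [21].

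Figure 1 gives the stage, in which
$$\Pi=\Big\{z\in\mathbb R^{k+1}:z_j\ge\eta,\ \sum_{j=0}^kz_j=1\Big\},\qquad w(z)=\sum_{j=0}^kz_jZ_j.$$
The loop is the classical center-of-gravity method, and the weights $\alpha_i$ form an accuracy certificate in the sense of [18]. A run makes $M$ tests in all.

```
explore:
  Z_0 ← 0; draw Z_1, ..., Z_k independently from ν; Π_0 ← Π
  for i = 1, ..., n
    z^i ← centroid of Π_{i-1}
    probe w_i = w(z^i)
    a_ij ← measurement of Z_j − w_i at probe i, for j = 0, ..., k
    Π_i ← {z in Π_{i-1} : ⟨a_i, z − z^i⟩ ≤ 0}
  find weights α_1, ..., α_n satisfying (6)
select:
  b_i ← measurement of Θ − Θ' at probe i, for i = 1, ..., n
  choose Θ if Σ α_i b_i ≤ 0, and Θ' otherwise
```
**Fig. 1** One stage of the basin search

**Proposition 4** *Whatever the answers to the tests, there are weights $\alpha_i\ge0$ with sum 1 such that*
$$\sum_i\alpha_i\langle a_i,z-z^i\rangle\ge-\tau\quad\text{for all }z\in\Pi. \tag{6}$$

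*Proof* Otherwise, by the minimax theorem, some $z\in\Pi$ has $\langle a_i,z-z^i\rangle<-\tau$ for every $i$. Each cut is then nontrivial. A hyperplane through the centroid of a convex body leaves at most a fraction $1-1/e$ of its volume on either side [8], so $\Pi_n$ has relative volume at most $(1-1/e)^n$. But $|a_{ij}|\le1/\tau$, so $\Pi_n$ contains $z+(\tau^2/2)(\Pi-z)$, whose relative volume is $(\tau^2/2)^k$. This contradicts the choice of $n$. □

For the analysis, fix a $(\beta,\gamma)$-basin $A\subseteq B$ and a level $y$ such that $T=A\cap\{f\le y\}$ has $\mu(T)\ge\epsilon$. Write $h(u)=\sup_{x\in T}\langle u,x\rangle$.

For $x\in B\setminus T$, the convex set $B\cap\{f<f(x)\}$ contains $T$ and excludes $x$. It therefore lies in a closed half-space with $x$ on its boundary. The convex set $B\cap\{f\le f(x)\}$ has the same positive measure, so it lies in that half-space too. We may thus choose, measurably in $x$, a unit vector $g(x)$ such that
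$$\langle g(x),x'-x\rangle\le0\quad\text{whenever }x'\in B\text{ and }f(x')\le f(x). \tag{7}$$
For other $x$, let $g(x)$ be a fixed unit vector. Call the answer to a test *false* if $x^*\in B\setminus T$ and $\langle g(x^*),v\rangle$ is nonzero with the opposite sign.

**Proposition 5** *Given $x_{\rm START}$, the probability that a run receives any false answer is at most $1/4$.*

*Proof* Fix $v$ of length $\ell$. By (7), an answer at $x\in B$ can be false only if one of $x\pm v$ lies outside $B$, or if $f(x+v)$ and $f(x-v)$ both exceed $f(x)$. On a line parallel to $v$, the first condition holds on a set of length at most $2\ell$. The second cannot hold at both $x$ and $x+sv$ in $B$ with $s\ge1$, since quasiconvexity would give both $f(x)<f(x+sv)$ and the reverse inequality. The exceptional set therefore meets each such line in length at most $3\ell$. It occupies at most a fraction $3\ell d/(2\rho')$ of any ball of radius $\rho'$.

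Now fix all random numbers of the run except those that place each $x$ within its ball. The coordinates, the point $w$, the radius $\rho$ and the direction $v$ of the next test are then determined by the string of earlier answers. There are fewer than $2^M$ such strings. For each fixed string and each $l$, the corresponding point $x_l$ is uniform in a ball of radius at least $s_0\rho$. It is exceptional with probability at most $2^{-M}/(4(J+1))$. A union bound over strings and $l$ completes the proof. □

The *corrected run* is the run in which every false answer is reversed. It agrees with the actual run unless a false answer occurs.

Consider a stage that begins with $\nu(T)\ge\eta$. Using Proposition 1, attach to each $Z_j$, $j\ge1$, a point $Y_j\in T$, so that the pairs are independent copies of the coupled pair $(Z,Y)$. Put $Y_0=c$, $D_j=Z_j-Y_j$ and $D=Z-Y$. The next proposition shows that a direction which nearly separates $T$ from the samples must point substantially away from $c$.

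**Proposition 6** *There is a random variable $\Xi\ge0$, determined by $D_1,\dots,D_k$, with $E\Xi\le1/32$ and the following property. Every unit vector $u$ with*
$$h(u)\le\langle u,Z_j\rangle+1/64\quad\text{for }j=0,\dots,k \tag{8}$$
*satisfies $-\langle u,c\rangle\ge3/32-\Xi$.*

*Proof* Write $s_-=\max\{-s,0\}$, and let
$$\Xi=\sup_{|u|\le1}\Big(E\langle u,D\rangle_--\frac1k\sum_{j=1}^k\langle u,D_j\rangle_-\Big).$$
Symmetrization and the contraction principle [12, Theorem 4.12] give $E\Xi\le4E|k^{-1}\sum_j\pm D_j|$, with independent random signs. This is at most $4W/\sqrt k\le1/32$.

If (8) holds, then $\langle u,D_j\rangle\ge-1/64$ for $j\ge1$, so $E\langle u,D\rangle_-\le1/64+\Xi$. The case $j=0$ gives $\langle u,Y\rangle\le1/64$, so $E\langle u,Y\rangle_-\le-\langle u,c\rangle+1/64$. Finally, $\langle u,Z\rangle$ has mean zero and density at most 1, so $E\langle u,Z\rangle_-\ge1/8$. The result follows from $\langle u,Z\rangle_-\le\langle u,D\rangle_-+\langle u,Y\rangle_-$. □

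**Proposition 7** *If $x_{\rm START}\in A$, then each stage of the corrected run that begins with $\nu(T)\ge\eta$ has conditional expected merit at least $1/20$.*

*Proof* Let $g_i$ be the vector $g(x^*)$ of probe $i$, and let $G_i$ be its Gaussian vector. Call the stage *regular* if
$$|D_j|\le\eta^{-1/2}\ \text{ for all }j,\qquad\eta\le|\langle g_i,G_i\rangle|\le1/\eta\ \text{ for all }i.$$
Since $|D_0|\le W$ and $G_i$ is drawn after $g_i$ is determined, the stage is irregular with probability at most $(kW^2+2n)\eta$. Suppose for now that it is regular and unsuccessful.

For any unit vector $u$, the variable $\langle u,Y\rangle$ has density at most $1/\eta$ and never exceeds $h(u)$. Hence
$$h(u)\ge\langle u,c\rangle+\eta/2, \tag{9}$$
and $T$ contains the open ball of radius $\eta/2$ about $c$.

We first show that every base point lies in $B$. The point $x$ drawn in probe $i$ can be written as $x'+v$, where $x'=\sum_jz^i_jY_j\in T$ and $|v|\le2\eta^{-1/2}$. Then
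$$x_0=\big[x_{\rm START}+s_0(x'-x_{\rm START})\big]+\gamma\big[(c+s_0v/\gamma)-c\big].$$
The first bracket lies in $A$. Since $s_0\le\eta^3$ and $\gamma\ge\eta$, both $c$ and $c+s_0v/\gamma$ lie in $T$. Thus $x_0\in B$ by Definition 1. If $l<J$, $x_l\in B$ and $f(x_l)\le f(x_{\rm START})$, then $x_l\in A$, and so $x_{l+1}=x_l+\gamma(x_l-x_{\rm START})\in B$. By induction $x^*\in B$. Also $x^*\notin T$, because the stage is unsuccessful.

By (7), $h(g_i)\le\langle g_i,x^*\rangle$. If $x^*\ne x$, then $f(x^*)>f(x_{\rm START})$ and $x-x^*$ is a positive multiple of $x^*-x_{\rm START}$. In that case (7) also gives $\langle g_i,x^*\rangle\le\langle g_i,x\rangle$. In either case,
$$h(g_i)\le\langle g_i,w_i\rangle+\tau. \tag{10}$$

Next we check the measurements. Put $\hat g_i=g_i/|\langle g_i,G_i\rangle|$, so that $\eta\le|\hat g_i|\le1/\eta$. Measuring $v$ at probe $i$ returns $\langle\hat g_i,v\rangle$ to within $\tau$, provided that this number lies in $[-1/\tau,1/\tau]$. By (10), the numbers $\langle g_i,Z_j-w_i\rangle$ are at most $\tau+\eta^{-1/2}\le1/\eta$. Their average with weights $z^i_j\ge\eta$ is zero, so they are at least $-1/\eta^2$. Thus every $a_{ij}$ is within $\tau$ of $\langle\hat g_i,Z_j-w_i\rangle$.

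Let $U=\sum_i\alpha_i\hat g_i$ and $H=\sum_i\alpha_ih(\hat g_i)$, and note that $h(U)\le H$. By (6) and (10), for all $z\in\Pi$,
$$\langle U,w(z)\rangle\ge\sum_i\alpha_i\langle\hat g_i,w_i\rangle-3\tau\ge H-4\eta^4 .$$
At the $j$th vertex of $\Pi$ we have $w(z)=(1-(k+1)\eta)Z_j+\eta\sum_lZ_l$. Each $Z_l$ satisfies $\langle U,Z_l\rangle\le H+\eta^{-1/2}|U|$. Since $(k+1)\eta^{1/2}\le1/256$, we obtain
$$\langle U,Z_j\rangle\ge H-|U|/128-8\eta^4\quad\text{for }j=0,\dots,k. \tag{11}$$
By (9), $H\ge-W|U|+\eta^2/2$. Together with the case $j=0$ of (11), this gives $|U|\ge\eta^3$. Dividing (11) by $|U|$ now shows that $u=U/|U|$ satisfies (8). We name this $u$ for the stage.

The selection can differ from $\Theta^*$ only if $|\langle\hat g_i,\Theta-\Theta'\rangle|>1/\tau$ for some $i$, or if $|\langle u,\Theta-\Theta'\rangle|\le\eta^2$. In every unit direction, $\Theta-\Theta'$ has mean zero, variance at most 4 and density at most $1/\sqrt{4\pi}$. Hence $\zeta\le4n\eta^8+\eta^2\le2\eta^2$.

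By Proposition 6, the merit is therefore at least
$$3/32-\Xi-6W\eta-6W\cdot\mathbf 1\{\text{the stage is irregular}\}.$$
This bound also holds for successful and for irregular stages. Its expectation is at least $1/20$ when $q_0$ is large. □

We can now state the stopping and restarting strategy.

**Theorem 1** *There is a universal constant $C$ with the following property. Let $\mu$ be a known log-concave distribution with a density on $\mathbb R^d$. Let $\epsilon,\delta\in(0,1)$ and $\beta,\gamma\in(0,1]$ be given, and put $L=\ln(e/(\epsilon\gamma))$. Each run of the basin search stops after at most*
$$C\,(L^9+L^7/\gamma)$$
*comparisons. If $f$ has a $(\beta,\gamma)$-basin $A$ with $\mu(A\cap\{f\le y\})\ge\epsilon$, then the best point of*
$$R=\lceil2\beta^{-1}\ln(1/\delta)\rceil$$
*independent runs has value at most $y$ with probability at least $1-\delta$.*

*Proof* A run starts in $A$ with probability at least $\beta$. Since $1-\ln\mu(T)\le L\le q/8$, Propositions 3 and 7 show that the corrected run then succeeds with probability at least $3/4$. By Proposition 5, the actual run succeeds with probability at least $1/2$. All runs fail with probability at most $(1-\beta/2)^R\le\delta$.

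A run makes at most $M+Nn(J+2)$ comparisons. Here $k=O(q^2)$, $n=O(q^3)$, $N=O(q^3)$ and $J=O(q/\gamma)$, which gives the stated bound. □

The algorithm is not told $y$. In particular, if $p$ is continuous and the target region lies in a $(\beta,\gamma)$-basin, then the output lies in the target region with probability at least $1-\delta$.

## 6 Search in rugged funnels

The short steps of Sect. 5 are useless on a rugged objective. In this section, every point at which $f$ is compared is instead an average of many samples.

Put $L=\ln(e/\epsilon)$, and set
$$q=108\kappa^2L^2,\quad K=10^5\kappa^3,\quad\Lambda=\lceil KW/r\rceil,\quad m=\Lambda^4,\quad t=\Lambda^{-4},\quad b=\frac r{50\kappa}.$$
A run first passes to coordinates in which $\mu$ is isotropic, draws one observation with $t$ replaced by 1, and lets $\nu_0$ be the resulting conditional law. It then executes SLS$(\nu_0,t,\lceil4q/(bt)\rceil)$ with the stage in Fig. 2.

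```
explore:
  draw 2Λ + 1 points, each the average of m fresh samples from ν
  record one with the median value of f, and call it x_REF
select:
  for each candidate θ, repeat Λ^20 times
    average one sample from ν_θ with m − 1 samples from ν
    score 1 for θ if this average is strictly better than x_REF
  choose a candidate with the highest score
```
**Fig. 2** One stage of the funnel search

The first proposition shows that the expected score is nearly linear in $\theta$. We write $\|\cdot\|$ for the $L^2$ norm of a random variable.

**Proposition 8** *Let $\nu$ be isotropic and log-concave, let $\psi$ be bounded and measurable, and put*
$$\varphi(\theta)=\int\psi\,\mathrm d\nu_\theta-E\psi(Z)-\frac t{1+t^2}\big\langle E[\psi(Z)Z],\theta\big\rangle.$$
*Then $\|\varphi(\Theta)\|\le2\kappa^2t^2\sqrt{\operatorname{Var}\psi(Z)}$.*

*Proof* Write $\|\varphi\|$ for $\|\varphi(\Theta)\|$. The variable $\varphi(\Theta)$ is the residual of $E[\psi(Z)\mid\Theta]$ after projection onto the affine functions of $\Theta$. With $\bar\varphi(x)=E\varphi(tx+G)$, we therefore have
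$$\|\varphi\|^2=E[\varphi(\Theta)\psi(Z)]=\operatorname{Cov}(\bar\varphi(Z),\psi(Z)). \tag{12}$$
Differentiating the Gaussian density gives
$$\nabla\bar\varphi(x)=tE[\varphi(tx+G)G],\qquad\nabla^2\bar\varphi(x)=t^2E[\varphi(tx+G)(GG^{\mathsf T}-\mathrm{Id})].$$
Since $G=\Theta-tZ$, we have $E\nabla\bar\varphi(Z)=-t^2E[\varphi(\Theta)Z]$. By Bessel's inequality, this vector has length at most $t^2\|\varphi\|$. By the same inequality, the expected squared Hilbert–Schmidt norm of $\nabla^2\bar\varphi(Z)$ is at most $2t^4\|\varphi\|^2$. Applying (1) to $\bar\varphi$ and to its partial derivatives gives
$$\operatorname{Var}\bar\varphi(Z)\le\kappa^2(1+2\kappa^2)t^4\|\varphi\|^2.$$
The result follows from (12) and the Cauchy–Schwarz inequality. □

Now let $f$ be an $(r,\sigma)$-funnel with core $T$ and floor $y$. Every distribution in the run has, in the original isotropic coordinates, a density equal to $e^{-|x|^2/2}$ times a log-concave function. Its covariance in those coordinates is therefore at most the identity [4]. Consequently, distances measured in the coordinates of a stage are at least the original distances, and Definition 2 remains valid in every stage.

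Within a stage, let $\bar Z$ be the average of independent samples $Z_1,\dots,Z_m$ from $\nu$. Treating $x_{\rm REF}$ as fixed, define
$$p_-=P[f(\bar Z)<f(x_{\rm REF})],\qquad p_+=P[f(\bar Z)\le f(x_{\rm REF})],$$
$$\psi(x)=P[f(\bar Z)<f(x_{\rm REF})\mid Z_1=x],\qquad U=\sqrt m\,E[\psi(Z)Z].$$
The variables $\psi(Z_j)-p_-$ are projections of one indicator onto mutually orthogonal subspaces. Hence $\operatorname{Var}\psi(Z)\le1/m$ and $|U|\le1$.

**Proposition 9** *Put $a=r/(KW^2)$ and $\lambda=a/\sqrt m$. Suppose that $\sigma\le\lambda$, $\nu(T)\ge e^{-q}$, $f(x_{\rm REF})>y$, $p_+\ge1/4$ and $p_-\le3/4$. Then $\langle U,c\rangle\ge r/(40\kappa)$.*

*Proof* We tilt $\nu$ slightly toward $c$ and estimate the effect in two ways. Let $\chi_0(x)=\lambda\langle c,x\rangle$, and let $\chi$ be $\max\{\chi_0,-1/2\}$ minus its mean under $\nu$. We have $0\le\max\{\chi_0,-1/2\}-\chi_0\le\chi_0^2/2$, and (1) gives $\|\chi_0(Z)^2\|\le3\kappa\lambda^2W^2$. It follows that
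$$1+\chi\ge0,\qquad\|\chi(Z)\|\le\lambda W,\qquad\|\chi(Z)-\chi_0(Z)\|\le2\kappa\lambda^2W^2. \tag{13}$$
Let $Z'$ have law $(1+\chi)\nu$. Its mean is within $2\kappa\lambda^2W^2$ of $\lambda c$. By [19], the quadratic Wasserstein distance between $\nu$ and $(1+\chi)\nu$ is at most
$$2\sup\Big\{\int\varphi\chi\,\mathrm d\nu:\int|\nabla\varphi|^2\,\mathrm d\nu\le1\Big\}.$$
By (1) and (13), we can therefore couple $Z'$ with $Z$ so that $E|Z'-Z|^2\le4\kappa^2\lambda^2W^2$.

Couple $Y$ with $Z$ as in Proposition 1, and let $\bar Z,\bar Z',\bar Y$ be the averages of $m$ independent copies of the triple. Put
$$v_1=\bar Z+c-\bar Y,\qquad v_2=(\bar Z'-\bar Z)/\lambda-c.$$
Then $E|v_1|^2\le W^2/m$. Since $aW\le1$, we also have $E|v_2|^2\le8\kappa^2W^2/m$. Both vectors thus have length at most $r/4$, except with probability at most $144\kappa^2W^2/(mr^2)$.

Suppose that they do, and that some $x\in S$ with $f(x)\le f(x_{\rm REF})$ lies within $\lambda r/2$ of $\bar Z$. Then $\bar Z'=(1-\lambda)x+\lambda x'$, where
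$$x'=\bar Y+v_1+v_2+(1-1/\lambda)(x-\bar Z)$$
is within $r$ of $\bar Y\in T$. Definition 2 gives $f(\bar Z')<f(x_{\rm REF})$.

Write $p'=P[f(\bar Z')<f(x_{\rm REF})]$. The vector $\sqrt m\,\bar Z$ is isotropic and log-concave, so (3) applies to it with $s=ar/2$. Since
$$p_+-p_-+\frac s\kappa p_+(1-p_+)\ge\frac s\kappa p_+(1-p_-)\ge\frac s{16\kappa},$$
we obtain
$$p'-p_-\ge\frac{ar}{32\kappa}-\frac{144\kappa^2W^2}{mr^2}. \tag{14}$$

On the other hand,
$$p'=E\Big[\mathbf 1\{f(\bar Z)<f(x_{\rm REF})\}\prod_{j=1}^m(1+\chi(Z_j))\Big].$$
The terms of the expanded product are orthogonal, and $m\|\chi(Z)\|^2\le a^2W^2\le1$. The terms with two or more factors of $\chi$ therefore have total squared norm at most $e^{a^2W^2}-1-a^2W^2\le(a^2W^2)^2$. Using (13) for the linear terms,
$$p'-p_-\le mE[\psi(Z)\chi(Z)]+a^2W^2\le a\langle U,c\rangle+3\kappa a^2W^2. \tag{15}$$
Combining (14) and (15), and using $m\ge(KW/r)^4$, we find
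$$\langle U,c\rangle\ge r\Big(\frac1{32\kappa}-\frac{3\kappa}K-\frac{144\kappa^2}{K^3}\Big)\ge\frac r{40\kappa}. \qquad\square$$

**Theorem 2** *There is a universal constant $C$ with the following property. Let $\mu$ be a known log-concave distribution with a density on $\mathbb R^d$. Let $\epsilon,\delta\in(0,1)$ and $r\in(0,1]$ be given, and put $L=\ln(e/\epsilon)$. Each run of the funnel search stops after at most $C(L^2/r)^{25}$ comparisons. Suppose that $f$ is an $(r,\sigma)$-funnel with floor $y$, with a core of measure at least $\epsilon$, and with $\sigma\le r^3/(CL^8)$. Then the best point of $\lceil\ln(1/\delta)\rceil$ independent runs has value at most $y$ with probability at least $1-\delta$.*

*Proof* We verify the hypotheses of Proposition 3. The inequality $t\le b/(10W^2)$ is immediate. Applying (4) to $\mu$, with $q$ replaced by $L$ and $t$ by 1, gives
$$E[1-\ln\nu_0(T)]\le L+25\kappa^2L^2/2\le q/8.$$
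Since $W=O(L^2)$ and $\Lambda=O(L^2/r)$, a suitable $C$ ensures that $\sigma\le\lambda$.

Consider a stage that begins with $\nu(T)\ge e^{-q}$. Each of the $2\Lambda+1$ points, if used as the reference, would give $p_+<1/4$ with probability at most $1/4$, and likewise for $p_->3/4$. By Chebyshev's inequality, the median violates one of these two bounds with probability at most $3/\Lambda$.

Suppose that it violates neither and that the stage is unsuccessful. Name $u=-U/|U|$. Proposition 9 gives $-\langle u,c\rangle\ge r/(40\kappa)$ and $|U|\ge r/(40\kappa W)\ge1/\Lambda$.

The average score of a candidate $\theta$ has mean $\int\psi\,\mathrm d\nu_\theta$ and standard deviation at most $t^2/(2\sqrt m)$. Multiply the difference of the two average scores by $\sqrt m(1+t^2)/t$. By Proposition 8, the result equals $\langle U,\Theta-\Theta'\rangle$ up to an error of norm at most $10\kappa^2t$. A wrong selection requires this error to be at least $\Lambda^{-3}$ in absolute value, or $|\langle U,\Theta-\Theta'\rangle|\le\Lambda^{-3}$. By Chebyshev's inequality and the density bound $1/\sqrt{4\pi}$ for $\langle u,\Theta-\Theta'\rangle$, we have $\zeta\le101\kappa^4\Lambda^{-2}$.

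The expected merit of the stage is therefore at least
$$\frac r{40\kappa}-\frac{41\kappa^2W}\Lambda-\frac{18W}\Lambda\ge b.$$
By Proposition 3, each run succeeds with probability at least $3/4$. A run has $O(\Lambda^5)$ stages, each with $O(\Lambda^{20})$ comparisons. □

For the example of Sect. 2, suppose that $\mu(\{f_0\le y_0\})\ge\epsilon$. Theorem 2 then reaches the level $y_0+2r$ under any perturbation of size $\Delta\le r^4/(2CL^8)$. Neither the cost nor the permitted perturbation depends on $d$.

## 7 Lower bounds

The factor $1/(\beta\gamma)$ in Theorem 1 cannot be removed, even if function values are revealed.

**Theorem 3** *Let $\mu$ be uniform on $(0,1)^d$, and let $\beta\le1/8$, $\gamma\le1$ and $\epsilon\le\beta\gamma$. Any randomized algorithm that meets the guarantee of Theorem 1 with $\delta=1/2$ must, in the worst case, make at least $1/(24\beta\gamma)-1$ function evaluations.*

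*Proof* Draw $\omega$ uniformly from $(1/2,3/4)$, and let $s$ denote the first coordinate of $x$. Define
$$f(x)=\begin{cases}1-s,&\omega-\beta-\beta\gamma\le s<\omega-\beta,\\-1-s,&\omega-\beta\gamma<s\le\omega,\\ s,&\omega<s\le\omega+\beta\gamma,\\-s,&\text{otherwise.}\end{cases}$$
With $B=\{\omega-\beta-\beta\gamma\le s\le\omega+\beta\gamma\}$ and $y_0=0$, the slab $A=\{\omega-\beta\le s\le\omega\}$ is a $(\beta,\gamma)$-basin. The set $\{f\le-1\}$ is the second of the three exceptional slabs. It lies in $A$ and has measure $\beta\gamma\ge\epsilon$.

Until it evaluates $f$ in an exceptional slab, the algorithm behaves as it does on the function $-s$. A fixed point lies in an exceptional slab with probability at most $12\beta\gamma$. With $n$ evaluations and one output point, the probability of success is thus at most $12\beta\gamma(n+1)$. □

Taking $\beta=\epsilon$ and $\gamma=1$ recovers the familiar fact that, on unrestricted objectives, no method improves on pure random search by more than a constant factor.

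Some power of $L$ above the first is also needed. Zhang et al. [26] proved that, for large $d$, randomized algorithms require $\Omega(d^2/\ln d)$ evaluations to minimize an $O(1)$-Lipschitz convex function on the unit ball to within $d^{-1/2}$, with probability $1/2$. The acceptable points include a copy of the ball shrunk toward a minimizer, of relative volume $e^{-O(d\ln d)}$. Hence, even for $\beta=\gamma=1$, a bound valid in all dimensions must be $\Omega(L^2/\ln^3L)$. The iteration count of pure adaptive search therefore cannot be matched in function evaluations.

## 8 Conclusion

We have given stopping and restarting rules whose failure probabilities are proved for the search that is actually run. For a log-concave sampling measure and a target inside a $(\beta,\gamma)$-basin, with $\beta\le1/8$ and $\epsilon\le\beta\gamma$, the worst-case number of comparisons needed for success probability $1/2$ is $1/(\beta\gamma)$ up to a factor polylogarithmic in $1/\epsilon$, uniformly in the dimension. The same search process handles rugged funnels, at a cost that also depends on the tolerance $r$.

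Several questions remain. For convex objectives, the best exponent of $\ln(1/\epsilon)$ lies between 2 and 9. Theorem 1 allows arbitrarily thin basins but requires very short steps, while Theorem 2 tolerates perturbations but treats a single funnel, and it would be useful to combine their strengths. Finally, a practical method would have to account for approximate sampling from the localized distributions, which we have treated as exact and free.

## References

1. Belloni, A., Liang, T., Narayanan, H., Rakhlin, A.: Escaping the local minima via simulated annealing: optimization of approximately convex functions. In: Proceedings of COLT (2015)
2. Bizeul, P., Klartag, B., Lehec, J.: Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474 (2026)
3. Boender, C.G.E., Rinnooy Kan, A.H.G.: Bayesian stopping rules for multistart global optimization methods. Math. Program. **37**, 59–80 (1987)
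4. Brascamp, H.J., Lieb, E.H.: On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal. **22**, 366–389 (1976)
5. Bulger, D.W., Wood, G.R.: Hesitant adaptive search for global optimisation. Math. Program. **81**, 89–102 (1998)
6. Cartis, C., Massart, E., Otemissov, A.: Global optimization using random embeddings. arXiv:2107.12102 (2021)
7. Eldan, R.: Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom. Funct. Anal. **23**, 532–569 (2013)
8. Grünbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pac. J. Math. **10**, 1257–1261 (1960)
9. Karabag, M.O., Neary, C., Topcu, U.: Smooth convex optimization using sub-zeroth-order oracles. In: Proceedings of AAAI (2021)
10. Kerger, P.: Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335 (2026)
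11. Klartag, B., Regev, O.: Quantum one-way communication is exponentially stronger than classical communication. arXiv:1009.3640 (2010)
12. Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer, Berlin (1991)
13. Lee, J.C.H., Valiant, P.: Optimizing star-convex functions. In: Proceedings of FOCS (2016)
14. Lee, Y.T., Sidford, A., Vempala, S.S.: Efficient convex optimization with membership oracles. In: Proceedings of COLT (2018)
15. Lovász, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms **30**, 307–358 (2007)
16. Luby, M., Sinclair, A., Zuckerman, D.: Optimal speedup of Las Vegas algorithms. Inf. Process. Lett. **47**, 173–180 (1993)
17. Milman, E.: On the role of convexity in isoperimetry, spectral gap and concentration. Invent. Math. **177**, 1–43 (2009)
18. Nemirovski, A., Onn, S., Rothblum, U.G.: Accuracy certificates for computational problems with convex structure. Math. Oper. Res. **35**, 52–78 (2010)
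19. Peyre, R.: Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. ESAIM Control Optim. Calc. Var. **24**, 1489–1501 (2018)
20. Protasov, V.Yu.: Algorithms for approximate calculation of the minimum of a convex function from its values. Math. Notes **59**, 69–74 (1996)
21. Scheinberg, K., Xiong, Z.: Function-free optimization via comparison oracles. arXiv:2604.26867 (2026)
22. Wang, Z., Hutter, F., Zoghi, M., Matheson, D., de Freitas, N.: Bayesian optimization in a billion dimensions via random embeddings. J. Artif. Intell. Res. **55**, 361–387 (2016)
23. Zabinsky, Z.B., Bulger, D., Khompatraporn, C.: Stopping and restarting strategy for stochastic sequential search in global optimization. J. Glob. Optim. **46**, 273–286 (2010)
24. Zabinsky, Z.B., Smith, R.L.: Pure adaptive search in global optimization. Math. Program. **53**, 323–338 (1992)
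25. Zabinsky, Z.B., Smith, R.L., McDonald, J.F., Romeijn, H.E., Kaufman, D.E.: Improving Hit-and-Run for global optimization. J. Glob. Optim. **3**, 171–192 (1993)
26. Zhang, H., Zhang, C., Qi, Z., Lin, Z.: Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558 (2026)
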